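# Well-Posedness of Self-Exciting Network Evolution with Unbounded Motif Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark, Kresin and Jones-Todd (2025) proved that a mark path dependent Hawkes process exists, is pathwise unique and does not explode when its intensity is a contraction in the history. For countable marks and an empty initial history, we replace contraction by a one-sided envelope: a Hawkes term with locally integrable kernel, plus an arbitrary nondecreasing functional of the history. The reciprocals of this functional are summable along explosive paths, and the converse holds under a matching lower bound on the rate.

We then let the update rate grow with the counts of finitely many connected motifs. For preferential attachment with aging, where the number of edges per update has all moments and unbounded support, we determine when the model is well posed. Motifs with three or more leaves, and paths with four or more edges, cause explosion with positive probability at every feedback strength. The three-edge path does so exactly above an explicit critical strength; at the critical value we assume a locally square integrable Hawkes kernel. All other motifs are safe at every strength.

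## 1 Introduction

In many growing networks the existing structure affects how quickly new structure appears. Clark, Kresin and Jones-Todd (2025) model this with a marked point process, HawkesNet, whose marks are network updates. Their main result (Theorem 4.5) gives existence, pathwise uniqueness and non-explosion under a weighted version of the contraction condition of Brémaud and Massoulié (1996). They observe that this condition fails when an old update can acquire unbounded influence by joining more and more motifs. Excitation by motifs is, however, a principal reason for using their framework.

Several earlier results relax contraction. Delattre, Fournier and Hoffmann (2016) allow locally integrable kernels for Lipschitz Hawkes processes. Zhu (2013) gives a series test for explosion of unmarked nonlinear Hawkes processes. The nearest result to ours is that of Morariu-Patrichi and Pakkanen (2018), who need no Lipschitz condition. They prove uniqueness in general, and existence when the intensity is suitably dominated by a Hawkes functional or by a function of the number of past events. These are worst-case bounds. They do not cover motif feedback, since $n$ edges can carry order $n^2$ two-stars or order $n^{3/2}$ triangles.

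Motif counts in preferential attachment graphs are studied by Bollobás and Riordan (2003), Garavaglia and Stegehuis (2019) and Dey and Terlov (2026). In those models the graph sequence does not depend on a clock. Aging and explosion have been studied for trees through branching processes (Garavaglia, van der Hofstad and Woeginger 2017; Iyer and Lodewijks 2023). In our setting the motif counts drive the clock, and the clock changes the attachment probabilities through aging.

We prove two theorems. Theorem 4.2 contains the theorem of Clark et al. It also extends the classical series test for explosion of Markov chains (Chung 1967) to monotone path dependent feedback with Hawkes memory. Theorem 4.5 classifies the connected motifs that can feed back into their preferential attachment model without causing explosion.

Section 2 fixes notation and Section 3 defines the models. Section 4 states the results, which are proved in Appendices A and B.

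## 2 Point Process Setup

### 2.1 Notation and Poisson embedding

Let $\mathcal M$ be a countable mark space. A history is a finite sequence $\eta=((s_1,m_1),\dots,(s_n,m_n))$ with $0<s_1<\dots<s_n$. A model is a measurable intensity $\lambda(t,m\mid\eta)\ge0$, defined for $t>s_n$. Its ground rate is $\lambda_g=\sum_m\lambda$.

Let $\Pi$ be a Poisson random measure on $(0,\infty)^2\times\mathcal M$ whose intensity is $dt\,dz$ times counting measure. The thinning equation is
$$N(dt,dm)=\int \mathbf 1\{z\le\lambda(t,m\mid N_t)\}\,\Pi(dt,dz,dm),\tag{1}$$
where $N_t$ is the history strictly before $t$.

A *solution* is a sequence $(T_n,M_n)_{n\ge1}$, with times strictly increasing while finite, that satisfies (1) before $T_\infty=\lim T_n$. We put $T_0=0$. The model is *well posed* if there is a pathwise unique solution and $T_\infty=\infty$ almost surely.

### 2.2 Updates and motifs

In a network model, a mark $m$ is a finite set of new nodes and edges, of size $|m|$. Marks are added to a finite simple seed graph with at least one edge. The seed nodes $1,\dots,n_*$ are born at time $0$, and later nodes are numbered in order of arrival. Only histories of admissible updates are considered.

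A *motif* is a finite connected graph $H$ with at least one edge, and a *leaf* is a vertex of degree one. We write $X_H$ for the number of subgraphs, not necessarily induced, that are isomorphic to $H$. The path with $k$ edges is $P_k$.

## 3 Induced models with motif feedback

An induced model has $\lambda=\lambda_g q$, where $q$ is a probability mass function on updates. The two mechanisms below follow Examples 1 and 2 of Clark et al., with exact sampling without replacement.

Throughout, $\tau>0$, and $K$ is a nonnegative integer random variable with unbounded support and all moments finite, for instance Poisson. Put $\mu=\mathbb EK$ and $\mu_2=\mathbb EK^2$.

**Example 1 (Preferential attachment, BA).** An update at time $t$ adds one node and draws a fresh copy of $K$. The node is joined to $K$ existing nodes, drawn successively without replacement with weights $e^{-\tau(t-t_i)}d_i$. Here $t_i$ and $d_i$ are the birth time and current degree of node $i$. If fewer than $K$ nodes have positive degree, all of them are chosen.

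**Example 2 (Change statistics, CS).** An update draws fresh independent copies of $K$ and of a positive integer variable $V^+$ with finite mean. It adds $V^+$ nodes to the $V$ existing ones. It then draws $\min(K,VV^+)$ of the pairs (existing node $i$, new node $j$) without replacement, with weights
$$e^{-\tau(t-t_i)}\big/\big(1+e^{-\theta^\top C_{ij}}\big).$$
Here $t_i\in[0,t]$ is the last activity time of $i$, and $C_{ij}$ is the change that the edge would cause in a vector of network statistics.

**Definition 3.1 (Motif feedback).** Let $\mathcal S$ be a finite set of motifs. A ground rate has motif feedback with strengths $\kappa_H\in(0,\infty)$, $H\in\mathcal S$, if
$$\lambda_0+\sum_{H\in\mathcal S}\phi_H(t)X_H\ \le\ \lambda_g(t\mid\eta)\ \le\ \lambda_1+\sum_jh(t-s_j)|m_j|+\sum_{H\in\mathcal S}\kappa_HX_H.\tag{2}$$
Here $\lambda_0,\lambda_1>0$, the kernel $h\ge0$ is locally integrable on $[0,\infty)$, and $0\le\phi_H(t)\to\kappa_H$ as $t\downarrow0$.

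For example, take a linear Hawkes ground rate and a bounded nonincreasing function $\phi>0$. Adding $\phi(\text{age})$ for each copy of $H$ gives (2) with $\kappa_H=\phi(0+)$. Alternatively, each edge may contribute $\phi(\text{age})$ times the number of copies of $H$ that currently contain it. Then $\kappa_H=|E(H)|\phi(0+)$.

## 4 Well-posedness without contraction

### 4.1 A monotone envelope

**Assumption 4.1 (Monotone envelope).** There are a weight $w:\mathcal M\to[1,\infty)$, locally integrable functions $b,h\ge0$ on $[0,\infty)$, and a measurable functional $Y(\eta)\in[1,\infty)$ that does not decrease when an update is appended, such that
$$\sum_mw(m)\lambda(t,m\mid\eta)\le b(t)Y(\eta)+\sum_jh(t-s_j)w(m_j).\tag{3}$$

No growth condition is imposed on $Y$. Write $Y_n$ for its value after $n$ updates.

**Theorem 4.2 (Existence, pathwise uniqueness, explosion test).** *Suppose that Assumption 4.1 holds.*

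1. *Equation (1) has a pathwise unique solution, and it is adapted to $\Pi$.*
2. *Given $T>0$, choose $\beta\ge0$ so large that $\rho=\int_0^Te^{-\beta u}h(u)\,du<1$. Then*
$$\mathbb E\sum_{n\ge1:\,T_n\le T}\frac{w(M_n)}{Y_{n-1}}\le\frac{e^{\beta T}}{1-\rho}\int_0^Tb(t)\,dt.\tag{4}$$
3. *Almost surely, $T_\infty<\infty$ implies $\sum_n1/Y_n<\infty$. The model is well posed if for each $T$ there are $y_n>0$ with $\mathbb E[Y_n;T_n\le T]\le y_n$ and $\sum_n1/y_n=\infty$.*
4. *If also $\lambda_g\ge cY$ for some $c>0$, then almost surely*
$$T_\infty<\infty\iff\sum_n1/Y_n<\infty.$$

**Remark 4.3 (Earlier theorems).** Clark et al. assume that the weighted baseline rate is at most a constant $\bar\lambda$, and that $\lambda$ is Lipschitz in the history, in weighted total variation, with a kernel satisfying $\|h\|_1<1$. Comparing $\eta$ with the empty history gives (3) with $Y=1$ and $b=\bar\lambda$. Then (4) with $\beta=0$ bounds the expected number of updates by $\bar\lambda T/(1-\|h\|_1)$, which recovers their theorem.

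Taking $Y=a(n)$ after $n$ updates, with $a$ nondecreasing and $\sum1/a(n)=\infty$, permits both types of domination used by Morariu-Patrichi and Pakkanen at once. Those authors also allow general mark spaces, kernels and initial histories, which we do not consider.

### 4.2 Which motifs can feed back

Mean update sizes are bounded in Examples 1 and 2. Hence (2) implies Assumption 4.1 with $w(m)=|m|$, $Y=1+\sum_{H\in\mathcal S}X_H$ and a multiple of $h$. Only explosion remains to be decided.

**Corollary 4.4 (CS marks).** *In Example 2, suppose that $\theta^\top C_{ij}$ is bounded below. Then every ground rate with motif feedback gives a well-posed model.*

The hypothesis holds, for instance, when the statistics are subgraph counts and only the edge count may have a negative coefficient. Preferential attachment behaves differently. Define
$$\kappa_c=\frac{3\sqrt3\,\tau\mu}{\pi\,\mu_2(\mu_2+\mu)}.$$
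For Poisson $K$ this equals $3\sqrt3\,\tau/\{\pi\mu(\mu+1)(\mu+2)\}$.

**Theorem 4.5 (BA marks).** *Consider Example 1 with a ground rate that has motif feedback.*

*(a) If $\mathcal S$ contains any of the following, then $\mathbb P(T_\infty\le T)>0$ for every $T>0$:*

- *a motif with at least three leaves;*
- *a path $P_k$ with $k\ge4$;*
- *the path $P_3$, with $\kappa_{P_3}>\kappa_c$.*

*(b) Suppose that $\mathcal S$ contains none of these. If $P_3\in\mathcal S$ and $\kappa_{P_3}=\kappa_c$, suppose also that $h$ is locally square integrable. Then the model is well posed.*

Thus two-stars, cycles and cliques may feed back at any strength, and three-stars at none.

A heuristic explains the role of $P_3$. Suppose that the number $n$ of nodes grows by a factor $e$ in each period of length $\epsilon/\tau$, which requires an update rate $\tau n/\epsilon$. Aging suppresses node $i$ once $\log(n/i)\gg\epsilon^{-1/2}$. Each interior vertex of a path then contributes a factor $\epsilon^{-1/2}$, so $X_{P_k}$ has order $n\epsilon^{-(k-1)/2}$. The two rates balance at $k=3$. Proposition B.5 gives a rigorous formula for this case, valid for an arbitrary explosive clock.

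## 5 Discussion

Theorem 4.2 lets well-posedness be checked from the typical size of the feedback, in place of the largest possible influence of one event. Theorem 4.5 shows that temporal decay alone is not sufficient: under BA marks, three-star feedback can explode however fast its kernel decays.

We have not computed the probability of explosion, nor settled the case $\kappa_{P_3}=\kappa_c$ for kernels that are not locally square integrable. Edge deletion is also outside the classification, because the proofs use monotonicity of motif counts.

## Appendix A: The general theorem

Below, $c$ and $C$ are positive finite constants that may change from line to line.

### A.1 Proof of Theorem 4.2

*Part 1.* We use the standard event-by-event construction, as in Morariu-Patrichi and Pakkanen (2018). Suppose that the history $\eta$ of the first $n$ updates has been built, and that the stopping time $T_n$ is finite. By (3), the region
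$$\{(t,z,m):t>T_n,\ z\le\lambda(t,m\mid\eta)\}$$
has finite measure over bounded time intervals. By the strong Markov property of $\Pi$, its atoms have distinct times with no finite accumulation point. The first atom defines $(T_{n+1},M_{n+1})$. If there is none, all later times are infinite. This gives an adapted solution, and by induction every solution selects the same atoms.

*Part 2.* Put
$$a_k=\mathbb E\sum_{n=1}^k\mathbf 1\{T_n\le T\}e^{-\beta T_n}\frac{w(M_n)}{Y_{n-1}}.$$
Apply the compensation formula, then (3), and then $Y_{n-1}\ge Y_{j-1}$ for $j<n$:
$$a_k\le\mathbb E\sum_{n=1}^k\int_{T_{n-1}\wedge T}^{T_n\wedge T}e^{-\beta t}\Big\{b(t)+\sum_{j<n}h(t-T_j)\frac{w(M_j)}{Y_{j-1}}\Big\}dt\le\int_0^Tb+\rho\,a_{k-1}.$$
Since $a_0=0$, we have $a_k\le(1-\rho)^{-1}\int_0^Tb$ for every $k$. This proves (4).

*Part 3.* The first claim follows from (4) and $w\ge1$. For the second, let $B=\{T_\infty\le T,\ \sum1/Y_n\le a\}$. Cauchy–Schwarz gives $\mathbb P(B)^2\le y_n\mathbb E[1/Y_n;B]$. Hence $\mathbb P(B)^2\sum1/y_n\le a$, so $\mathbb P(B)=0$ for all $a$ and $T$.

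*Part 4.* All $T_n$ are finite because $\lambda_g\ge c$. Let $\nu=\inf\{n:\sum_{k\le n}1/Y_k>a\}$. Compensation gives
$$a\ge\mathbb E\sum_{n<\nu}\frac1{Y_n}=\mathbb E\sum_{n<\nu}\int_{T_n}^{T_{n+1}}\frac{\lambda_g}{Y_n}\,dt\ge c\,\mathbb ET_\nu.$$
So $T_\infty<\infty$ almost surely on $\{\nu=\infty\}$. Let $a\to\infty$. ∎

### A.2 Proof of Corollary 4.4

Fix $T$ and condition on the whole sequence of node increments $V^+$. Up to time $T$, all selection weights lie in some interval $[c,1]$.

Given $K$, any $a$ specified candidate edges are all selected with probability at most $\{2K/(cVV^+)\}^a$. Indeed, if $K\le VV^+/2$, the remaining weight at each draw is at least $cVV^+/2$. Otherwise the bound exceeds one.

New labels are at most $V+V^+\le2VV^+$, and $K$ has all moments. So a specified labeled copy of $H$ is present by time $T$ with probability at most $C\prod1/\max(i,j)$, where the product is over its edges $ij$.

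Let $V_n$ be the number of nodes after $n$ updates. For $0<\alpha<1$ and $i\le V_n$,
$$\sum_{j\le V_n}\frac{(V_n/j)^\alpha}{\max(i,j)}\le C_\alpha(V_n/i)^\alpha.$$
Keep only the factors from a spanning tree of $H$. For each vertex, with label $i$, insert the factor $(V_n/i)^{1/(2|H|)}\ge1$, where $|H|$ is the number of vertices. Summing out leaves one at a time bounds the sum over labelings by $C\sum_{i\le V_n}(V_n/i)^{1/2}\le CV_n$.

Thus $\mathbb E[Y_n;T_n\le T]\le C(n+1)$, and Part 3 of Theorem 4.2 applies. ∎

## Appendix B: Proof of Theorem 4.5

In Sections B.1–B.3 the marks are those of Example 1. The ground rate is arbitrary, subject to Assumption 4.1 and $\lambda_g\ge\lambda_0>0$.

### B.1 Degrees on the explosion event

Let $G_n$ be the graph with $n$ nodes, $d_i(n)$ its degrees and $X_H(n)$ its motif counts. Node $n$ is born at $t_n$ and chooses the target set $\mathcal A_n$, using the copy $K_n$ of $K$. By the construction in A.1, we may realize the process so that
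$$\mathcal E_n=\int_{t_{n-1}}^{t_n}\lambda_g\,dt,\qquad n>n_*,$$
are independent standard exponentials, independent of $(K_n)$. The centered partial sums of both sequences are almost surely $O(n^{2/3})$.

We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the past up to the birth of node $n$, together with $t_{n+1}$. Define
$$f_i=e^{\tau t_i},\qquad D_n=\sum_id_i(n),\qquad \bar f_n=\frac1{D_n}\sum_if_id_i(n),\qquad r_i(n)=\frac{\mu f_i}{D_n\bar f_n},$$
with $\bar f_n=1$ for $n\le n_*$. The set $\mathcal A_{n+1}$ is sampled with normalized weights $p_i=r_i(n)d_i(n)/\mu$. On $\Omega_\infty=\{T_\infty<\infty\}$, the $f_i$ increase to a finite limit $f_\infty$. Constants in almost sure statements may be random.

**Lemma B.1 (Sampling).** *Suppose that every nonzero $p_i$ lies in $[c/n,\,Cn^{-9/20}]$. Fix $a\ge0$ and a function $\psi$ of polynomial growth. Uniformly over sets $A$ of $a$ nodes,*
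$$\mathbb E_n\big[\psi(|\mathcal A_{n+1}|);A\subseteq\mathcal A_{n+1}\big]=\big(\mathbb E[\psi(K)(K)_a]+O(n^{-1/3})\big)\prod_{i\in A}p_i,$$
*where $(K)_a$ is the falling factorial.*

*Proof.* We may assume that $n$ is large and the product is nonzero. Given $K=k\le n^{1/20}$, there are $(k)_a$ ways to assign draws to the nodes of $A$. A draw assigned to $i$ succeeds with conditional probability between $p_i$ and $p_i/(1-k\max_jp_j)$. Each other draw avoids $A$ with conditional probability $1-O(\max_jp_j)$. So each assignment has probability $(1+O(n^{-2/5}))\prod_{i\in A} p_i$.

The values $k>n^{1/20}$ contribute $O(n^{-a-1})$, since $K$ has all moments. ∎

**Lemma B.2 (Degree bounds).** *Almost surely on $\Omega_\infty$, we have $\bar f_n\to f_\infty$ and*
$$D_n=2\mu n+O(n^{2/3}),\qquad\sum_id_i(n)^2=O(n^{11/10}),\qquad\sum_{i\le j}d_i(n)\le Cj^{1/3}n^{2/3}\quad(j\le n).$$

*Proof.* The number of nodes of positive degree grows linearly, and $K_n=o(n)$. So $|\mathcal A_n|=K_n$ eventually, which gives the first bound.

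The expected total weight of a sample drawn without replacement is at most that of an equally large sample drawn with replacement (Ben-Hamou, Peres and Salez 2018, Theorem 1). Thus $\mathbb E_n\sum_{i\in\mathcal A_{n+1}}p_i\le\mu\sum_ip_i^2$. For $W_n=\sum_if_id_i(n)^2/f_n$ we have
$$W_{n+1}\le W_n+\frac2{f_n}\sum_{i\in\mathcal A_{n+1}}f_id_i(n)+K_{n+1}+K_{n+1}^2,$$
and therefore $\mathbb E_nW_{n+1}\le(1+2r_n(n))W_n+C$.

Fix $\alpha>0$ and put $\Gamma_n=\prod_{n_*\le k<n}(1+2r_k(k)+\alpha/k)$. Since $2kr_k(k)\sim f_k/\bar f_k\ge1$, we have $\sum1/\Gamma_n<\infty$. A nonnegative adapted sequence converges almost surely on the event that the positive parts of its conditional drifts are summable (Robbins and Siegmund 1971). Apply this to $W_n/\Gamma_n$ and let $\alpha\downarrow0$. We obtain $W_n\le n^{\chi+o(1)}$, where $\chi=\limsup f_n/\bar f_n$.

Every edge outside the seed is born together with one of its endpoints. So $\liminf\bar f_n\ge(1+f_\infty)/2$, and $\chi<2$. Hence $\max_id_i(n)=o(n)$, which implies $\bar f_n\to f_\infty$. Thus $\chi=1$, and the second bound follows.

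Finally, let $j$ be a power of two and consider $n^{-2/3}\sum_{i\le j}d_i(n)$ for $n\ge j$. For large $j$, Lemma B.1 gives $\mathbb P_n(i\in\mathcal A_{n+1})\le3d_i(n)/(5n)$, so the drift is nonpositive. The martingale part has total variance at most $\mu_2\sum_{n\ge j}n^{-4/3}\le Cj^{-1/3}$. By Doob's inequality and Borel–Cantelli, it stays below one for all large such $j$. The sequence is therefore at most $j^{-2/3}D_j+1\le Cj^{1/3}$. Monotonicity extends the bound to all $j$. ∎

Put $\zeta_i=\sum_{j<i}(f_{j+1}-f_j)(j/i)^{1/3}$. Then $\zeta_i\le f_i$ and $\sum_{i\le n}\zeta_i/i\le3f_n$. Summation by parts and Lemma B.2 give
$$\sum_{l<i}\frac{d_l(n)}{D_n}(f_i-f_l)\le C\zeta_i(i/n)^{1/3}\qquad(i\le n).\tag{5}$$
In particular, $f_n-\bar f_n\le C\zeta_n$.

For an integer $C_0$, let $\sigma$ be the first $n\ge n_*$ at which one of the following fails:
$$f_n\le C_0,\quad|D_n-2\mu n|\le C_0n^{2/3},\quad\sum_id_i(n)^2\le C_0n^{11/10},\quad f_n-\bar f_n\le C_0\zeta_n.$$
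As $C_0$ varies, the events $\{\sigma=\infty\}$ cover $\Omega_\infty$ up to a null set. So it suffices to work on one of them. For $n<\sigma$, Lemma B.1 applies and, with deterministic constants,
$$2nr_i(n)=\frac{f_i}{\bar f_n}+O(n^{-1/3}),\qquad0\le\frac{f_i}{\bar f_n}-\frac{f_i}{f_n}\le C\zeta_n\qquad(i\le n).\tag{6}$$

### B.2 Upper bounds for motif counts

The next proof adapts the rising factorial argument of Bollobás and Riordan (2003).

**Lemma B.3 (Subgraph probabilities).** *Let $\sigma'\le\sigma$ be a stopping time. Let $a_i(k)\in[0,1]$ be deterministic, with $f_i/f_k\le1-a_i(k)$ for $i\le k<\sigma'$. For every graph $F$ on $\{1,\dots,n\}$ with at most $s$ edges,*
$$\mathbb P(F\subseteq G_n,\ \sigma'\ge n)\le C_s\prod_{ij\in F,\ i<j}\frac1{\sqrt{ij}}\exp\Big(-\sum_{k=i}^{j-1}\frac{a_i(k)}{2k}\Big).$$

*Proof.* Let $c_i=c_i(k)$ count the edges $ij\in F$ with $j>k$. Let $\Phi_k$ be the indicator that all edges of $F$ within $\{1,\dots,k\}$ are present, multiplied by
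$$\prod_{i\le k}d_i(k)\,(d_i(k)+1)\cdots(d_i(k)+c_i-1).$$
Nodes of degree zero are never chosen, so $\Phi_k=0$ implies $\Phi_{k+1}=0$. Increasing $d_i$ by one multiplies its factor by $1+c_i/d_i$.

Let $k<\sigma'$ and $\Phi_k>0$. If $k+1$ meets no edge of $F$, then Lemma B.1 and (6) give
$$\frac{\mathbb E_k\Phi_{k+1}}{\Phi_k}=\sum_{A\subseteq\{i\le k:\,c_i>0\}}\mathbb P_k(A\subseteq\mathcal A_{k+1})\prod_{i\in A}\frac{c_i}{d_i}\le\exp\Big(\sum_{i\le k}c_i\frac{1-a_i(k)}{2k}+\frac{C\zeta_k}k+\frac{C}{k^{4/3}}\Big).$$
At the remaining steps, of which there are at most $2s$, let $A$ be the set of older neighbors of $k+1$ in $F$. Then
$$\Phi_{k+1}\le C(1+|\mathcal A_{k+1}|)^s\,\mathbf 1\{A\subseteq\mathcal A_{k+1}\}\,\Phi_k\Big/\prod_{i\in A}d_i(k),$$
so $\mathbb E_k\Phi_{k+1}/\Phi_k\le Ck^{-|A|}$.

Dividing $\Phi$ by the product of these bounds and stopping at $\sigma'$ gives a nonnegative supermartingale. Recall that $\sum_{k<\sigma}\zeta_k/k\le3C_0$. So, up to a constant, each edge $ij$ contributes at most
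$$j^{-1}\exp\sum_{k=i}^{j-1}\frac{1-a_i(k)}{2k}$$
to that product. The seed affects only the constant. Since $\Phi_n=\mathbf 1\{F\subseteq G_n\}$, the result follows. ∎

Let $H$ have $v_1$ leaves and $v_2$ vertices of degree two. Taking $a_i(k)=0$ and summing over labels gives
$$\mathbb E[X_H(n);\sigma\ge n]\le C\prod_{v\in H}\sum_{i\le n}i^{-\deg(v)/2}\le Cn^{v_1/2}\log^{v_2}n.$$
Put $n_j=\lceil e^j\rceil$. Markov's inequality and Borel–Cantelli along $(n_j)$ show that, almost surely on $\Omega_\infty$,
$$X_H(n)=O(n^{v_1/2}\log^{v_2+2}n).\tag{7}$$
Also put $\delta_j=\tau(t_{n_{j+1}}-t_{n_j})$.

**Lemma B.4 (Two leaves and a cycle).** *Let $H$ be a motif with exactly two leaves that is not a path, and let $s\ge1$. Almost surely on $\Omega_\infty\cap\{\delta_j\ge j^{-s}\text{ eventually}\}$, we have $X_H(n)=O(n)$.*

*Proof.* Fix $j_0\ge n_*$ and set
$$\sigma'=\sigma\wedge\inf\{n_{j+1}:j\ge j_0,\ \delta_j<j^{-s}\},\qquad j(i)=\max(j_0,\lceil\log i\rceil).$$
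Lemma B.3 applies with $a_i(k)=\frac12j(i)^{-s}\mathbf 1\{k\ge n_{j(i)+1}\}$.

Let $x=\log n$ and $\alpha=\frac12(s+1)^{-|H|}$. In $H$, fix a path $u_0,\dots,u_m$ from a vertex of degree at least three to a leaf. Labelings in which $u_0$ has label above $e^{x^\alpha}$, or $u_m$ has label below $\sqrt n$, contribute at most $Cnx^Ce^{-cx^\alpha}$ to $\mathbb E[X_H(n);\sigma'\ge n]$.

In any other labeling, let $l$ be the first index at which the logarithm of the label of $u_l$ exceeds $x^{\alpha(s+1)^l}$. For large $n$ this index exists and is positive. So the copy has an edge $ij$ with $\log i\le y$ and $\log j>y^{s+1}$, for some $y\ge x^\alpha$. For this edge,
$$\sum_{k=i}^{j-1}\frac{a_i(k)}{2k}\ge\frac{y^{s+1}-y-3}{4(y+1)^s}\ge cx^\alpha.$$
Hence $\mathbb E[X_H(n);\sigma'\ge n]\le Cnx^Ce^{-cx^\alpha}$. Apply Borel–Cantelli along $(n_j)$, and take the union over $j_0$ and $C_0$. ∎

### B.3 A pathwise formula for three-edge paths

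For $k\le n$, define
$$g_i(k,n)=\exp\Big(-\sum_{l=k}^{n-1}\frac{1-f_i/\bar f_l}{2l}\Big),\qquad g_i(n)=g_i(i,n).$$
The factor $g_i(k,n)$ is nondecreasing in $i$. By (6), on $\Omega_\infty$ it is bounded uniformly over $i\le2k$ and $n\ge k$. Put
$$A_n=\sum_{i\le n}\frac{g_i(n)}i,\qquad\Sigma_n=\sum_{i<j\le n}\frac{f_i}{f_j}\,\frac{g_i(j)g_i(n)g_j(n)}{ij},\qquad\gamma=\frac{\mu_2(\mu_2+\mu)}{2\mu}.$$

**Proposition B.5 (Short paths).** *Almost surely on $\Omega_\infty$,*
$$X_{P_2}(n)/n=O(1+A_n),\qquad X_{P_3}(n)/n=\gamma\Sigma_n+O(1+A_n).$$

*Proof.* Let $z_{ii}=d_i(d_i+1)$, and let $z_{ij}=d_id_j\mathbf 1\{ij\text{ is an edge}\}$ for $i<j$. Both are zero before the nodes concerned are born. Put $Q=\sum_iz_{ii}$ and $Z=\sum_{i<j}z_{ij}$.

The number of three-edge paths with middle edge $ij$ is $(d_i-1)(d_j-1)$ minus the number of common neighbors of $i$ and $j$. Hence
$$X_{P_2}\le Q,\qquad Z-2Q\le X_{P_3}\le Z.$$
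By (7), we may add the condition $Z_n\le C_0n^{11/10}$ to the definition of $\sigma$.

*Drift.* For $i\le j\le k<\sigma$, Lemma B.1 gives
$$\begin{aligned}
\mathbb E_kz_{ij}(k+1)&=z_{ij}(k)\{1+r_i(k)+r_j(k)+O(k^{-4/3})\},\\
\mathbb E_kz_{k+1,k+1}(k+1)&=\mu_2+\mu+O(k^{-1/3}),\\
\mathbb E_kz_{i,k+1}(k+1)&=z_{ii}(k)\{(\mu_2/\mu)\,r_i(k)+O(k^{-4/3})\}.
\end{aligned}\tag{8}$$
Let $\xi_{ij}(k)=z_{ij}(k)-\mathbb E_{k-1}z_{ij}(k)$ for $n_*<k\le\sigma$, and zero otherwise. By (6) and the first line of (8),
$$\frac{z_{ij}(k+1)}{k+1}=\frac{z_{ij}(k)}k\,g_i(k,k+1)g_j(k,k+1)+\frac{\xi_{ij}(k+1)}{k+1}+O(k^{-7/3}z_{ij}(k)).\tag{9}$$

*Noise.* The factors $g_i(k,n)$ depend on the clock after step $k$. We therefore bound the noise uniformly over monotone weights.

Let $S_i$ be the sum of the degrees of the neighbors of $i$ in $G_k$. For $k<\sigma$, Cauchy–Schwarz gives $S_i\le(d_iQ_k)^{1/2}\le Ck^{33/40}$. Also $\sum_id_iS_i=2Z_k$. Every $z_{ij}$ is nondecreasing in $k$, and the next increment $\Delta$ of $Q+Z$ is at most $C|\mathcal A_{k+1}|\sum_{i\in\mathcal A_{k+1}}S_i$. So for $p\ge2$, Lemma B.1 gives
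$$\mathbb E_k\Delta^p\le\frac Ck\sum_id_iS_i^p\le Ck^{33(p-1)/40+1/10}.\tag{10}$$

Let $\mathcal I$ be either $\{(i,j):i=j\}$ or $\{(i,j):i<j\}$. For a power of two $N$ and integers $a,b\le2N$, put
$$M_{ab}(n)=\sum_{N<k\le n}\ \sum_{\substack{(i,j)\in\mathcal I\\ i\ge a,\ b\le j\le k}}\frac{\xi_{ij}(k)}{k\,g_i(N,k)g_j(N,k)},\qquad N\le n\le2N.$$
The coefficients are predictable and at most $e/N$, so this is a martingale.

For a martingale $M$ started at zero, with increments $\Delta M_k$, the inequality of Burkholder (1973) states that
$$\mathbb E\max|M|^p\le C_p\Big\{\mathbb E\Big(\sum_k\mathbb E_{k-1}(\Delta M_k)^2\Big)^{p/2}+\sum_k\mathbb E|\Delta M_k|^p\Big\}.$$
By (10), for $M_{ab}$ the right side is at most $CN^{-3p/80}$. Take $p=120$ and a union bound over the $4N^2$ pairs $(a,b)$. Borel–Cantelli then gives, almost surely,
$$\max_{a,b,n}|M_{ab}(n)|=O(N^{-1/80}).\tag{11}$$

*Summation.* Let $0\le\beta_1\le\dots\le\beta_n$ be arbitrary, possibly random. Iterate (9), multiply by $\beta_i$, and sum over $\mathcal I$. The error terms sum to $O(\beta_n)$, since $Q_k+Z_k=O(k^{11/10})$.

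In the noise from $N<k\le\min(n,2N)$, write $g_i(k,n)=g_i(N,n)/g_i(N,k)$. The weights $\beta_ig_i(N,n)$ and $g_j(N,n)$ are nondecreasing in $i$ and $j$ respectively. Summation by parts in both indices and (11) bound this noise by $C\beta_nN^{-1/80}$. Summing over $N$, we obtain, uniformly in the weights,
$$\frac1n\sum_{\mathcal I,\ j\le n}\beta_iz_{ij}(n)=\sum_{\mathcal I,\ n_*<j\le n}\beta_i\frac{\mathbb E_{j-1}z_{ij}(j)}j\,g_i(j,n)g_j(n)+O(\beta_n).\tag{12}$$

On the diagonal, (8) turns this into
$$\frac1n\sum_{i\le n}\beta_iz_{ii}(n)=(\mu_2+\mu)\sum_{i\le n}\beta_i\frac{g_i(n)^2}i+O(\beta_n).\tag{13}$$
In particular, $Q_n/n=O(1+A_n)$. Off the diagonal, (6), (8) and (12) give
$$\frac{Z_n}n=\frac{\mu_2}{2\mu}\sum_{n_*<j\le n}\frac{g_j(n)}j\cdot\frac1{j-1}\sum_{i<j}\frac{f_i\,g_i(j,n)}{\bar f_{j-1}}\,z_{ii}(j-1)+O(1).$$
Apply (13) at step $j-1$, with the bounded nondecreasing weights $\beta_i=f_ig_i(j,n)/\bar f_{j-1}$. This gives
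$$\frac{Z_n}n=\gamma\sum_{i<j\le n}\frac{f_i}{\bar f_{j-1}}\,\frac{g_i(j-1)^2g_i(j,n)g_j(n)}{ij}+O(1+A_n).$$
Replacing $g_i(j-1)$ by $g_i(j)$ costs $O(\sum_{i<j}i^{-1}j^{-2})=O(1)$, and $g_i(j)g_i(j,n)=g_i(n)$. Replacing $\bar f_{j-1}$ by $f_j$ then costs at most
$$CA_n\sum_j\frac{\zeta_{j-1}+f_j-f_{j-1}}j=O(A_n).\qquad∎$$

We will use
$$\Psi(u,v)=e^{-(u^2+uv+v^2)/2},\qquad I=\int_0^\infty\!\!\int_0^\infty\Psi\,du\,dv=\frac{2\pi}{3\sqrt3}.$$
The value of $I$ follows from the substitution $(u+v/2,\ \sqrt3v/2)$, which maps the quadrant onto a sector of angle $\pi/3$. Note that $\kappa_c\gamma I=\tau$.

### B.4 Non-explosion: part (b)

Suppose that $\mathbb P(\Omega_\infty)>0$. Fix an outcome in $\Omega_\infty$ at which all the preceding almost sure statements hold. We derive a contradiction.

*Step 1: the time needed to grow by a factor $e$.* Put
$$\mathsf X_n=\sum_{H\in\mathcal S}\kappa_HX_H(n),\qquad\omega(\delta)=\sup_{0\le u\le T_\infty}\int_u^{u+\delta}h.$$
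Then $\omega(\delta)\to0$ as $\delta\to0$, and $\omega(\delta)=O(\sqrt\delta)$ if $h$ is locally square integrable.

The sum of $\mathcal E_{n+1}/n$ over $n_J\le n<n_{J+1}$ is $1+O(e^{-J/3})$. The marks up to node $n_{J+1}$ have total size $O(n_J)$. So the upper bound in (2) gives
$$1\le\frac{\delta_J}\tau\max_{n_J\le n<n_{J+1}}\frac{\mathsf X_n}n+C\omega(\delta_J/\tau)+Ce^{-J/3}.\tag{14}$$

Every motif in $\mathcal S$ has at most two leaves, and $\delta_J\to0$. By (7) and (14), there is $s\ge1$ such that $\delta_J\ge J^{-s}$ eventually.

Motifs with at most one leaf have count $O(n)$ by (7), and so does $P_1$ by Lemma B.2. Lemma B.4 and Proposition B.5 cover the other motifs in $\mathcal S$. Hence
$$\mathsf X_n/n\le\kappa\gamma\Sigma_n+C(1+A_n),\tag{15}$$
where $\kappa=\kappa_{P_3}$ if $P_3\in\mathcal S$, and $\kappa=\kappa_c/2$ otherwise.

*Step 2: a slow clock suppresses old nodes.* Suppose that $\epsilon$ and $\epsilon\log n$ are sufficiently small. Suppose also that $\delta_j\ge\epsilon$ whenever $j\ge n_*$ and $[n_j,n_{j+1}]\subseteq[i,n]$. We claim that, with $u=\sqrt\epsilon\log(n/i)$,
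$$g_i(n)\le e^{-u^2/4}+C(\sqrt\epsilon+\zeta_i)e^{-u^2/8}.\tag{16}$$

For $i\le l\le n$ we have $f_l/f_i-1\ge\epsilon(\log(l/i)-C)$. Lemma B.2 gives $\sum_l d_l(k)\log(k/l)\le CD_k$. Combining these with (5), for $i\le k\le n$,
$$\bar f_k/f_i\ge1+\epsilon\log(k/i)-C\epsilon-C\zeta_i(i/k)^{1/3}.$$
The function $1-1/y$ is increasing and Lipschitz on $[1/f_\infty,\infty)$, and $1-1/(1+z)\ge z-z^2$ for $z\ge0$. Therefore
$$1-f_i/\bar f_k\ge\epsilon\log(k/i)-\epsilon^2\log^2(k/i)-C\epsilon-C\zeta_i(i/k)^{1/3}.$$
Summing against $1/(2k)$ gives $\log g_i(n)\le-u^2/4+y$, where $y=C\sqrt\epsilon(1+u)^3+C\zeta_i$. Since $\sqrt\epsilon(1+u)$ is small, $y\le C+u^2/16$. Now $e^y\le1+ye^y$ yields (16).

*Step 3: record speeds.* We have $\delta_j>0$ for $j\ge n_*$, and $\sum\delta_j<\infty$. So there are infinitely many $J$ with
$$J\delta_J=\min_{n_*\le j\le J}j\delta_j,$$
and $J\delta_J\to0$ along them. For such a $J$, put $\epsilon=\delta_J$ and $L=\epsilon^{-1/2}$, and let $n_J\le n<n_{J+1}$.

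Since $\delta_j\ge\epsilon J/j\ge\epsilon$ for $n_*\le j\le J$, (16) applies when $J$ is large. It gives $A_n=O(L)$. With $u=\log(n/j)/L$ and $v=\log(j/i)/L$, it also gives
$$g_i(j)g_i(n)g_j(n)\le\Psi(u,v)+C(L^{-1}+\zeta_i+\zeta_j)e^{-(u^2+v^2)/8}.\tag{17}$$

Sum (17) against $1/(ij)$. The error contributes $O(L)$, because $\sum\zeta_i/i<\infty$. Harmonic sums differ from logarithms by $O(1)$, and $\Psi$ is monotone in each variable. So the main term contributes
$$L^2\iint_{u,v\ge0,\ u+v\le(\log n)/L}\Psi+O(L).$$
We improve the resulting bound $IL^2+O(L)$ in each of two cases.

If $J\le10L$, the domain of integration lies in $\{u+v\le11\}$. Hence $\Sigma_n\le(I-c)L^2+O(L)$.

If $J>10L$, consider the pairs with $u,v\in[2,3]$. Their total mass $\sum1/(ij)$ is at least $cL^2$. For these pairs $\log j\le J-L$, so every block $[n_l,n_{l+1}]\subseteq[i,j]$ has $\delta_l\ge\epsilon(1+L/J)$. Apply (16) to $g_i(j)$ with this larger value in place of $\epsilon$. This lowers the main term of (17) by at least $cL/J$. Hence
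$$\Sigma_n\le IL^2+O(L)-\frac{cL^3}J=IL^2+O(L)-\frac{cL}{J\delta_J}.$$

In both cases, (15) gives $\mathsf X_n/n\le\kappa\gamma IL^2-\Lambda_JL$ uniformly in $n$, where $\Lambda_J\to\infty$ along the records. Also $L\le J^{s/2}$. So (14) becomes
$$1\le\frac\kappa{\kappa_c}-\frac{\Lambda_J}{\tau L}+C\omega\Big(\frac1{\tau L^2}\Big)+o(1/L).$$
If $\kappa<\kappa_c$, this fails for large $J$ because the $\omega$ term tends to zero. If $\kappa=\kappa_c$, it fails because that term is $O(1/L)$. ∎

### B.5 Explosion: part (a)

Let $H\in\mathcal S$ be one of the listed motifs. Choose $\kappa'\in(0,\kappa_H)$, with $\kappa'>\kappa_c$ if $H=P_3$. We may decrease $T$ so that $\phi_H\ge\kappa'$ on $(0,T]$ and $e^{-\tau T}>2/3$.

*Reduction to an accelerated model.* For $R>0$, let $\ell_n=\tau n\log^2n/R$. Let $\widetilde{\mathbb P}$ be the law of the model whose ground rate is $\max(\lambda_g,\ell_n)$ while there are $n$ nodes. Sections B.1–B.3 apply to it. Since $t_{n+1}-t_n\le\mathcal E_{n+1}/\ell_n$, it explodes almost surely, and
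$$\log\frac{f_k}{f_i}\le R\Big(\frac1{\log i}-\frac1{\log k}\Big)+Ci^{-1/3}\qquad(n_*\le i\le k).\tag{18}$$

By independence and the unbounded support of $K$, the event
$$B=\Big\{\sum_{n\ge n_*}\mathcal E_{n+1}/\ell_n<T\Big\}\cap\{K_n\ge n\text{ for }n_*<n\le n_*+|H|\}$$
has positive probability. On $B$ we have $T_\infty<T$, and the first $|H|$ new nodes form a clique. We will choose $R$ so that, $\widetilde{\mathbb P}$-almost surely on $B$,
$$\kappa'X_H(n)\ge\ell_n\quad\text{for all large }n.\tag{19}$$

To see that this suffices, note that for some deterministic $n'$ the decreasing events
$$B_n=\{t_n<T,\ \kappa'X_H(k)\ge\ell_k\text{ for }n'\le k\le n\},\qquad n\ge n',$$
then satisfy $\widetilde{\mathbb P}(\bigcap B_n)>0$. Both ground rates are positive and locally integrable. So the $\mathbb P$-law of the history up to node $n'$ has a strictly positive density $\varrho$ with respect to its $\widetilde{\mathbb P}$-law.

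On $B_k$, the lower bound in (2) shows that the two intensities for the next update agree until time $T$. Hence $\mathbb P(B_n)=\widetilde{\mathbb E}[\varrho;B_n]$. Letting $n\to\infty$ gives $\mathbb P(T_\infty\le T)>0$.

It remains to prove (19). From here on we work under $\widetilde{\mathbb P}$.

*Case 1: at least three leaves.* Take $R=1$, and let $i$ be a node of the clique. Then
$$\sum_{k=i}^{n-1}\frac{\mathbf 1\{i\in\mathcal A_{k+1}\}}{d_i(k)}=\log d_i(n)+O(1).$$
By Lemmas B.1 and B.2, the conditional means of the summands add up to $(f_i/(2f_\infty)+o(1))\log n$. A sum of adapted $[0,1]$-valued variables is almost surely asymptotic to the sum of their conditional means when the latter diverges (Freedman 1973). Hence $d_i(n)\ge n^{e^{-\tau T}/2-o(1)}$ on $B$.

Place the non-leaf vertices of $H$ in the clique, and choose distinct neighbors as its leaves. This gives $X_H(n)\ge n^{3e^{-\tau T}/2-o(1)}$, which implies (19).

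*Case 2: $H=P_3$.* Fix $\alpha\in(0,1)$, and put $x=\log n$ and $\epsilon=R/((1-\alpha)x)^2$. We have $1-f_i/\bar f_k\le\log(f_k/f_i)$. So (18) gives, uniformly for $n^{1-\alpha}\le i\le k\le n$,
$$f_i/f_k=1-o(1),\qquad g_i(k)\ge(1-o(1))\,e^{-\epsilon\log^2(k/i)/4}.$$
Since $A_n=O(x)$, Proposition B.5 yields
$$\liminf_{n\to\infty}\frac{\kappa'X_{P_3}(n)}{\ell_n}\ge\frac{\kappa'\gamma(1-\alpha)^2}\tau\iint_{u,v\ge0,\ u+v\le\alpha\sqrt R}\Psi.$$
Because $\kappa'\gamma I>\tau$, the right side exceeds one if we take $\alpha$ small and then $R$ large. This proves (19).

*Case 3: longer paths.* Take $R=1$. We show that, for every $k\ge2$, almost surely $X_{P_k}(n)\ge cn\log^{k-1}n$ for all large $n$. For $k\ge4$ this implies (19).

Let $N=2^{2^m}$ and $x=\log N$, and consider $N\le n\le N^4$. For $k\ge2$, let $U_k(n)$ count the oriented paths $(i_0,\dots,i_k)$ in $G_n$ whose interior nodes exceed $N$. Put $u_k(n)=U_k(n)/n$ and $u_1(n)=1$.

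Call a path $(i_1,\dots,i_k)$ with $i_1,\dots,i_{k-1}>N$ a *$k$-stub*, with head $i_1$. The degrees of the heads, summed over all $k$-stubs, total at least $U_k(n)$. For large $m$, Lemma B.1, (6) and (18) give
$$\mathbb P_n(i\in\mathcal A_{n+1})\ge\frac{1-2/x}{2n}\,d_i(n)\qquad(i>N).$$
So the new paths with $i_0=n+1$ or $i_k=n+1$ have conditional mean number at least $(1-2/x)u_k(n)$.

For $k\ge3$, a new path with $i_1=n+1$ arises from each $(k-1)$-stub whose head is chosen, provided that $|\mathcal A_{n+1}|\ge k$. By Lemma B.1, these paths have conditional mean number at least $cu_{k-1}(n)$. For $k=2$ the same bound holds, because $\mathbb P_n(|\mathcal A_{n+1}|\ge2)\ge c$. Therefore
$$\mathbb E_nu_k(n+1)\ge\Big(1-\frac2{nx}\Big)u_k(n)+\frac cn\,u_{k-1}(n).\tag{20}$$

To control the noise, consider the union $F$ of two copies of $P_k$ through node $n$. Let node $n$ have degree $d$ in $F$, and let $v_1$ and $v_2$ count the other vertices of degrees one and two. By Lemma B.3, the expected number of such unions of a given shape, on $\{\sigma\ge n\}$, is at most $Cn^{(v_1-d)/2}\log^{v_2}n$.

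Every leaf of $F$ is an end of one of the two paths. If $d=1$, then $n$ is an end of both, so $v_1\le2$. Hence $v_1-d\le1$ unless $v_1=4$ and $d=2$. In that case all four ends are leaves and $n$ is interior to both paths, so $v_2\le2(k-2)$. There are finitely many shapes, and therefore
$$\mathbb E\big[(U_k(n)-U_k(n-1))^2;\ \sigma\ge n\big]\le Cn\log^{2k-4}n.$$

The martingale part of $u_k$ on $[N,N^4]$, stopped at $\sigma$, thus has variance at most $Cx^{2k-3}$. By Doob's inequality, its maximum modulus exceeds $x^{k-5/4}$ with probability at most $Cx^{-1/2}$. These probabilities are summable in $m$.

Now iterate (20). The products of the factors $1-2/(nx)$ over subintervals of $[N,N^4]$ lie in $[c,1]$ and are monotone in the starting point. Summation by parts therefore gives, for all large $m$,
$$u_k(n)\ge c\sum_{l=N}^{n-1}\frac{u_{k-1}(l)}l-2x^{k-5/4}.$$
By induction on $k$,
$$u_k(n)\ge c\log^{k-1}(n/N)-Cx^{k-5/4}.$$
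For $N^2\le n\le N^4$ and large $m$, this is at least $c\log^{k-1}n$. These intervals cover all large $n$, which completes the proof. ∎
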